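\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\CAN}{\mathrm{CAN}}
\newcommand{\bc}{\mathrm{bc}}

\begin{document}

\title{Output Covering Arrays under Constraints:\\ A Logarithmic--Polynomial Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An output covering array of strength $s$ is a set of feasible outputs that exhibits every feasible combination of symbols on every $s$ of $q$ channels. Rihani's existence theorem gives such an array with $O(v^s\log\binom qs)$ rows over $v$ symbols, provided that the outputs are unconstrained. We determine exactly which kinds of constraint preserve logarithmic size. Fix $s\ge2$ and a finite constraint language that can set a variable to a constant. If the language is preserved by a Mal'tsev operation, every feasible set it defines has an array with $O(s\,2^{s(v-1)}\log(vq))$ rows, and an array within a constant factor of the optimum can be found in polynomial time. Otherwise some feasible sets need $\Omega(q^{\lfloor s/2\rfloor})$ rows, and approximation within $q^{\lfloor s/2\rfloor-\varepsilon}$ is NP-hard. Neither the base $2^{v-1}$ nor the exponent $\lfloor s/2\rfloor$ can be improved. For binary channels the only growth rates are $\log q$, $q^{\lfloor s/2\rfloor}$ and $q^s$. The upper bound comes from a canonical distribution on the feasible set, in general far from uniform, under which every feasible tuple is at least as likely as the product of its marginals.
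\end{abstract}

\section{Introduction}
\label{sec:intro}

Covering arrays are useful in testing because they are small: for fixed strength and alphabet, logarithmically many tests exercise all interactions among $q$ factors. Rihani~\cite{rihani} applies them to the \emph{outputs} of a system. The factors are $q$ behavioural channels with at most $v$ symbols each, and each row is turned into a test by finding an input that produces it. The existence theorem of that paper~\cite[Thm.~3]{rihani} states that an output covering array (OCA) always exists, and that greedy selection finds one with $O(v^s\log\binom qs)$ rows in the homogeneous unconstrained case.

\subsection{Outputs are constrained}
The unconstrained case assumes that the system can produce all $v^q$ output vectors. Channels computed from a common input seldom behave like this. For a general feasible set $F$, the theorem offers one row per element of $F$.

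Some loss is unavoidable. If at most one of $q$ alarms can be raised at a time, then $q$ tests are needed just to see every alarm. Yet parity constraints, however many and however entangled, leave the logarithmic bound intact. The question is where the boundary lies.

\subsection{Locating the boundary}
The answer is a closure property. A \emph{Mal'tsev operation} is a ternary operation $m$ satisfying
\begin{equation}
\label{eq:maltsev}
m(a,b,b)=m(b,b,a)=a\qquad\text{for all }a,b.
\end{equation}
We show that a constraint language keeps arrays logarithmic at every strength precisely when one such operation preserves all its relations.

The familiar example is $m(a,b,c)=ab^{-1}c$ in a group. Its closed sets are cosets, for which uniformly random rows suffice. In general uniform sampling fails. For instance,
\[
F=\{0,1\}^q\cup\{(2,\dots,2)\}
\]
is closed under the Mal'tsev operation on $\{0,1,2\}$ that returns $2$ on distinct arguments and otherwise cancels a repeated pair. A uniform row of $F$ shows the symbol $2$ with probability below $2^{-q}$. Our main tool is a distribution that corrects every such imbalance at once.

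\subsection{Contributions}
\begin{enumerate}
\item \textbf{A constrained existence theorem.} Greedy selection has logarithmic size on every feasible set closed under Mal'tsev operations, with arbitrary mixed alphabets. The bound of~\cite{rihani} is a special case (Theorem~\ref{thm:upper}).
\item \textbf{A dichotomy.} Every other language with constants forces $\Omega(q^{\lfloor s/2\rfloor})$ rows, already for pairwise testing. The same boundary separates constant-factor approximation from polynomial inapproximability (Theorem~\ref{thm:main}). Corollary~\ref{cor:noconst} treats languages without constants.
\item \textbf{Sharpness.} The dependence on the alphabet has the right base (Theorem~\ref{thm:sharp}), and the binary growth rates are determined completely (Theorem~\ref{thm:boolean}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

Three lines of work are relevant. To our knowledge, none of them classifies constraint languages by the size of their covering arrays.

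\subsection{Unconstrained covering arrays}
Write $\CAN(s,q,v)$ for the minimum size of an unconstrained array. Gargano, K\"orner and Vaccaro~\cite{gkv} proved that, for fixed $v$,
\begin{equation}
\label{eq:gkv}
\CAN(2,q,v)=(1+o(1))\tfrac v2\log_2q.
\end{equation}
At higher strength the greedy bound has been refined by probabilistic and algebraic methods~\cite{gss,fs,sc,dm}. Peji\'c~\cite{pejic} treats binary arrays whose strength is close to $q$. These results allow every vector as a row. We use two standard tools from this area: the analysis of greedy covering through a fractional cover~\cite{lovasz}, and the construction of rows by conditional expectations~\cite{density}.

\subsection{Constrained interaction testing}
Cohen, Dwyer and Shi~\cite{cds} combine greedy generation with satisfiability solving. The closest theoretical work is on covering arrays avoiding forbidden edges, by Danziger et al.~\cite{cafe} and Maltais and Moura~\cite{mm}. It relates forbidden pairs of symbols to edge clique covers and derives hardness results. Our negative results use the same kind of connection, with bicliques. The new point is that it can be made inside \emph{every} non-Mal'tsev language with constants.

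\subsection{The algebra of constraints}
Studying a language through the operations that preserve it is standard~\cite{jcg}. Bulatov and Dalmau~\cite{bd} proved that satisfiability is decidable in polynomial time for every finite language preserved by a Mal'tsev operation. The link between such operations and rectangular relations is central to counting problems~\cite{dr}. Lemma~\ref{lem:transpose} below is essentially classical~\cite{bs}, and Lemma~\ref{lem:chain} follows the proof of the Jordan--H\"older theorem. Lemma~\ref{lem:corner} is a relational form of the local criterion of Freese and Valeriote~\cite{fv}. We prove all three in the form needed here.

\section{Formal Framework}
\label{sec:framework}

\subsection{Feasible sets and output covering arrays}

Let $W$ be an alphabet of $v\ge2$ symbols and let $1\le s\le q$. A \emph{feasible set} is a nonempty $F\subseteq W^q$. Its coordinates are \emph{channels} and its elements are \emph{rows}. Let $W_j$ be the set of symbols occurring in channel $j$, and put $v_j=|W_j|$. Two channels are \emph{duplicates} if they agree in every row of $F$. Let $q^*$ be the number of channels left after duplicates are identified.

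\begin{definition}[Output covering array]
An \emph{$s$-way tuple} is a pair $(J,a)$ with $J\subseteq[q]$, $|J|=s$ and $a\in W^J$. A row $x$ \emph{covers} it if $x_J=a$. The tuple is \emph{feasible} if some row of $F$ covers it, and $T_s$ denotes the number of feasible $s$-way tuples. An \emph{OCA of strength $s$} is a subset of $F$ covering all of them. Its minimum size is $N_s(F)$.
\end{definition}

Rows are drawn from $F$, as in the greedy stage of~\cite{rihani}, because no input realises any other vector. An OCA of strength $s$ also has every smaller strength.

\begin{definition}[Languages and models]
A \emph{language} $\Gamma$ is a finite set of relations on $W$. It \emph{has constants} if it contains the unary relation $\{c\}$ for each $c\in W$. A \emph{$\Gamma$-formula} is a conjunction of equalities and of relations from $\Gamma$, applied to the channels and to any number of hidden variables. The set of channel values that extend to a solution is, if nonempty, a \emph{$\Gamma$-model}.
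\end{definition}

Hidden variables represent inputs and internal state. Models may themselves be used as constraints in defining further models.

A \emph{polymorphism} of $\Gamma$ is an operation $f:W^n\to W$ under whose coordinatewise action every relation of $\Gamma$ is closed. Every $\Gamma$-model is then closed under $f$. If $\Gamma$ has constants, then $f(c,\dots,c)=c$. The $n$-ary polymorphisms, viewed as vectors indexed by $W^n$, themselves form a $\Gamma$-model, since each closure requirement is a constraint from $\Gamma$ on the values of $f$.

\subsection{Coverage bounds}

Throughout, put
\[
V=2^{v-1},\qquad h=\lfloor s/2\rfloor .
\]
In algorithmic statements $\Gamma$ and $s$ are fixed, and the input is a formula defining $F$.

\begin{theorem}[Dichotomy]
\label{thm:main}
Let $\Gamma$ have constants and let $s\ge2$.
\begin{enumerate}
\item[(a)] If $\Gamma$ has a Mal'tsev polymorphism, every $\Gamma$-model satisfies
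\[
\log_v q^*\le N_s(F)\le sV^s\ln(vq^*)+1 .
\]
An OCA satisfying the upper bound can be found in deterministic polynomial time. Its size is at most $(2sV^s\ln v+1)N_s(F)$.
\item[(b)] Otherwise, for every $q\ge s$, some $\Gamma$-model on $q$ channels satisfies
\[
N_s(F)\ge\left\lfloor \frac{q}{2h}\right\rfloor^{h}.
\]
Moreover, unless $\mathrm P=\mathrm{NP}$, for no $\varepsilon>0$ does a polynomial-time algorithm always find an OCA with at most $q^{h-\varepsilon}N_s(F)$ rows.
\end{enumerate}
\end{theorem}

Part (a) is proved in this section and part (b) in Section~\ref{sec:eval}. We start from the usual averaging argument.

\begin{lemma}[Greedy covering]
\label{lem:greedy}
Suppose a random row of $F$, under some distribution, covers each feasible $s$-way tuple with probability at least $1/P$. Then for every set $U$ of feasible $s$-way tuples, some row covers at least $|U|/P$ of them. Repeatedly choosing such a row for the uncovered tuples gives an OCA with at most $P\ln T_s+1$ rows.
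\end{lemma}

\begin{proof}
The expected number of tuples covered in $U$ is at least $|U|/P$. After $M$ steps at most $T_se^{-M/P}$ tuples remain, and this is less than $1$ once $M>P\ln T_s$.
\end{proof}

\subsection{A canonical distribution}

Let $A$ be a nonempty finite set with a Mal'tsev operation $m$. A \emph{congruence} is an equivalence relation on $A$ preserved by $m$. Congruences are ordered by inclusion, $\alpha\wedge\beta$ is their intersection, and $x/\alpha$ is the class of $x$.

If $x\mathrel\alpha y\mathrel\beta z$, then \eqref{eq:maltsev} gives $x\mathrel\beta m(x,y,z)\mathrel\alpha z$. Thus congruences commute under composition, and the least congruence containing $\alpha$ and $\beta$ is
\begin{equation}
\label{eq:join}
\alpha\vee\beta=\{(x,z): x\mathrel\alpha y\mathrel\beta z\text{ for some }y\}.
\end{equation}
For $\delta'\le\delta$, let $[\delta:\delta']_x$ be the number of $\delta'$-classes inside $x/\delta$. Unlike the index of a subgroup, this number may depend on $x$.

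\begin{lemma}[Transposition]
\label{lem:transpose}
The map $\delta\mapsto\alpha\wedge\delta$ is an order isomorphism from the congruences between $\beta$ and $\alpha\vee\beta$ to those between $\alpha\wedge\beta$ and $\alpha$. For $\delta'\le\delta$ in its domain and every $x\in A$,
\[
[\delta:\delta']_x=[\alpha\wedge\delta:\alpha\wedge\delta']_x .
\]
\end{lemma}

\begin{proof}
Suppose $\beta\le\delta$. If $x\mathrel\delta z$ and $x\mathrel\alpha y\mathrel\beta z$, then $x\mathrel\delta y$. By \eqref{eq:join}, this proves the modular law
\[
\delta\wedge(\alpha\vee\beta)=(\delta\wedge\alpha)\vee\beta .
\]
Hence $(\alpha\wedge\delta)\vee\beta=\delta$ on the first interval. The same law gives $\alpha\wedge(\gamma\vee\beta)=\gamma$ for $\gamma$ in the second. So $\gamma\mapsto\gamma\vee\beta$ is an order-preserving inverse.

Since $\beta\le\delta'\le\delta$, we also have $\delta=(\alpha\wedge\delta)\vee\delta'$. By \eqref{eq:join}, the $\delta'$-classes inside $x/\delta$ are exactly those that meet $x/(\alpha\wedge\delta)$. Their intersections with that set are its $(\alpha\wedge\delta')$-classes.
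\end{proof}

Call a chain $\theta_0>\dots>\theta_\ell$ \emph{saturated} if no congruence lies strictly between consecutive terms. Its \emph{weight at $x$} is
\[
\prod_{i=1}^{\ell}[\theta_{i-1}:\theta_i]_x^{-1}.
\]

\begin{lemma}[Independence of the chain]
\label{lem:chain}
All saturated chains from a congruence $\theta$ down to equality have the same weight $w_\theta(x)$ at $x$.
\end{lemma}

\begin{proof}
Use induction on $\theta$, the case of equality being trivial. Let two chains have second terms $\alpha$ and $\beta$. If $\alpha=\beta$, apply the induction hypothesis. Otherwise $\alpha\vee\beta=\theta$. Put $\gamma=\alpha\wedge\beta$. By Lemma~\ref{lem:transpose}, the steps $\alpha>\gamma$ and $\beta>\gamma$ are saturated, and
\[
[\alpha:\gamma]_x=[\theta:\beta]_x,\qquad
[\beta:\gamma]_x=[\theta:\alpha]_x .
\]
By induction, $w_\alpha$ and $w_\beta$ may be computed along chains through $\gamma$. Both original weights therefore equal $w_\gamma(x)/([\theta:\alpha]_x[\theta:\beta]_x)$.
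\end{proof}

\begin{definition}[Canonical distribution]
Take a saturated chain from $A\times A$ down to equality. Start with the class $A$, and at each step choose uniformly among the classes of the next congruence inside the current class. The distribution of the element reached is $\mu_A$.
\end{definition}

By Lemma~\ref{lem:chain}, $\mu_A$ does not depend on the chain. We may therefore analyse each event with a chain chosen for that event. In particular, every saturated chain from $\theta$ to $\theta'$ extends to a full one, so its weight at $x$ is
\begin{equation}
\label{eq:ratio}
\mu_A(x/\theta')\,/\,\mu_A(x/\theta).
\end{equation}

\begin{lemma}[Properties of $\mu_A$]
\label{lem:mu}
The following hold.
\begin{enumerate}
\item[(i)] $\mu_A(x)\ge2^{1-|A|}$ for every $x\in A$.
\item[(ii)] A surjection $A\to B$ that respects the Mal'tsev operations maps $\mu_A$ to $\mu_B$.
\item[(iii)] For all congruences $\alpha,\beta$ and all $x$,
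\[
\frac{\mu_A(x/(\alpha\wedge\beta))}{\mu_A(x/\alpha)}
=\frac{\mu_A(x/\beta)}{\mu_A(x/(\alpha\vee\beta))}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose the descent to $x$ has $n_i$ choices at step $i$. That step discards at least $n_i-1$ elements, so $\sum_i(n_i-1)\le|A|-1$. Now use $n_i\le2^{n_i-1}$.

(ii) The congruences of $B$ correspond, with their classes, to the congruences of $A$ that contain the kernel of the surjection. Along a chain through the kernel, the descent in $A$ as far as the kernel is a descent in $B$.

(iii) Lemma~\ref{lem:transpose} carries a saturated chain from $\alpha\vee\beta$ to $\beta$ onto a saturated chain from $\alpha$ to $\alpha\wedge\beta$ of the same weight at $x$. Apply \eqref{eq:ratio}.
\end{proof}

\subsection{The constrained existence theorem}

Call $F$ a \emph{Mal'tsev set} if there are Mal'tsev operations $m_j$ on the alphabets $W_j$ such that
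\[
x,y,z\in F\ \Longrightarrow\ \bigl(m_j(x_j,y_j,z_j)\bigr)_{j\in[q]}\in F .
\]
The operations may differ between channels. Together they give a Mal'tsev operation on $F$. Write $\mu=\mu_F$ and $\mu_j=\mu_{W_j}$. By Lemma~\ref{lem:mu}(i),
\[
V_j:=\max_{b\in W_j}\mu_j(b)^{-1}\le2^{v_j-1}.
\]

\begin{theorem}[Existence under constraints]
\label{thm:upper}
Let $F$ be a Mal'tsev set. Every feasible tuple $(J,a)$, of any strength, satisfies
\begin{equation}
\label{eq:product}
\mu(x_J=a)\ge\prod_{j\in J}\mu_j(a_j).
\end{equation}
Consequently, repeatedly adding the row that covers the most uncovered tuples gives an OCA with at most
\[
\Bigl(\max_{|J|=s}\prod_{j\in J}V_j\Bigr)\ln T_s+1\ \le\ V^s\ln T_s+1
\]
rows.
\end{theorem}

\begin{proof}
Let $(I,a)$ be a feasible tuple, possibly empty, and let $j\notin I$. Let $E\subseteq W_j$ be the set of symbols in channel $j$ that extend it to a feasible tuple. We claim that
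\begin{equation}
\label{eq:cond}
\mu(x_j=b\mid x_I=a)=\frac{\mu_j(b)}{\mu_j(E)}\qquad(b\in E).
\end{equation}
Agreement on $I$ is a congruence $\alpha$ of $F$, and agreement on $j$ is a congruence $\beta$. Choose $r\in F$ with $r_I=a$ and $r_j=b$. By \eqref{eq:join},
\[
r/(\alpha\vee\beta)=\{z\in F:z_j\in E\}.
\]
Apply Lemma~\ref{lem:mu}(ii) to the projection onto channel $j$. It shows that this class has measure $\mu_j(E)$ and that $r/\beta$ has measure $\mu_j(b)$. Lemma~\ref{lem:mu}(iii) at $r$ is now exactly \eqref{eq:cond}.

Since $\mu_j(E)\le1$, exposing the channels of $J$ one at a time gives \eqref{eq:product}. Lemma~\ref{lem:greedy} finishes the proof.
\end{proof}

If $F=W^q$, take $m_j(a,b,c)=a-b+c$ modulo $v$. The classes of each congruence then have equal size, so $\mu_j$ is uniform and $V_j=v$. Theorem~\ref{thm:upper} becomes the unconstrained greedy bound $v^s\ln(\binom qsv^s)+1$ behind~\cite[Thm.~3]{rihani}.

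\subsection{The construction algorithm}

A model can have exponentially many rows, so the greedy step cannot inspect them all. Formula~\eqref{eq:cond} removes the need to do so. It expresses $\mu$ through feasibility queries and distributions on at most $v$ points. Algorithm~\ref{alg:oca} uses this to build each row one symbol at a time.

\begin{algorithm}[t]
\caption{OCA construction for a Mal'tsev language}
\label{alg:oca}
\begin{algorithmic}[1]
\REQUIRE a $\Gamma$-formula defining $F$, strength $s$
\ENSURE an OCA of strength $s$
\STATE \textbf{Stage 1 (Reduce).} Keep one channel from each class of duplicates and hide the others. Let $U$ be the set of feasible $\min(s,q^*)$-way tuples of the reduced model.
\STATE \textbf{Stage 2 (Cover).}
\WHILE{$U\ne\emptyset$}
\FOR{$j=1,\dots,q^*$}
\STATE choose a feasible extension $r_j$ maximising $\Phi=\sum_{(J,a)\in U}\mu(x_J=a\mid x_{[j]}=r_{[j]})$;
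\ENDFOR
\STATE record $r$ and delete the tuples it covers from $U$.
\ENDWHILE
\STATE \textbf{Stage 3 (Restore).} Copy the duplicate channels back into the recorded rows.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If two channels are not duplicates, some feasible pair gives them different symbols. Their columns therefore differ in any OCA of strength at least two. An OCA with $M$ rows thus has $v^M\ge q^*$.

The reduced model in Algorithm~\ref{alg:oca} is a $\Gamma$-model, hence a Mal'tsev set, and $\mu$ denotes its canonical distribution. For the empty prefix, \eqref{eq:product} gives $\Phi\ge|U|/V^s$. The value of $\Phi$ at a prefix is a weighted average of its values at the feasible one-symbol extensions. So $\Phi$ never decreases, and the completed row covers at least $|U|/V^s$ tuples of $U$. Initially $|U|\le(vq^*)^s$, and Lemma~\ref{lem:greedy} gives the upper bound. Every feasible $s$-way tuple of $F$ is equivalent to one on at most $\min(s,q^*)$ retained channels, so the restored array is an OCA.

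The approximation ratio follows from $N_s(F)\ge\max(1,\log_vq^*)$, which gives $\ln(vq^*)\le2N_s(F)\ln v$.

Since $\Gamma$ has constants, the algorithm of~\cite{bd} decides in polynomial time whether a partial assignment is feasible. Such queries find the alphabets, the duplicates and the initial set $U$. Each $\mu_j$ is read from a fixed table, indexed by the subsets of $W$ closed under the polymorphism. A term of $\Phi$ is zero if its tuple is incompatible with the prefix. Otherwise it is a product of at most $s$ ratios \eqref{eq:cond}, each found with $v$ queries. The total time is polynomial.
\end{proof}

\section{Analytical Evaluation}
\label{sec:eval}

Four questions test whether the preceding bounds can be improved.
\begin{itemize}
\item[\textbf{RQ1}] \emph{Necessity.} Can a non-Mal'tsev language have logarithmic arrays?
\item[\textbf{RQ2}] \emph{Cost.} For such a language, can small arrays be found when they exist?
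\item[\textbf{RQ3}] \emph{Alphabet.} Must $v$ be replaced by $2^{v-1}$?
\item[\textbf{RQ4}] \emph{Strength.} Is $\lfloor s/2\rfloor$ the right exponent?
\end{itemize}

\subsection{RQ1: Necessity of the Mal'tsev condition}

We first extract a forbidden pair, together with two symbols that conflict with nothing.

\begin{lemma}[A forbidden pair]
\label{lem:corner}
Suppose $\Gamma$ has constants and no Mal'tsev polymorphism. Then there is a $\Gamma$-model $R\subseteq W^2$, with projections $A$ and $B$, and there are $a,a'\in A$ and $b,b'\in B$ such that
\[
(a,b)\notin R,\qquad A\times\{b'\}\subseteq R,\qquad \{a'\}\times B\subseteq R.
\]
\end{lemma}

\begin{proof}
A \emph{corner} is a model $R\subseteq W^I\times W^J$ together with vectors $a,a'\in W^I$ and $b,b'\in W^J$ such that
\[
(a,b'),\ (a',b'),\ (a',b)\in R,\qquad(a,b)\notin R.
\]
In a corner $a\ne a'$ and $b\ne b'$, so $I$ and $J$ are nonempty.

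A corner exists. Index both $I$ and $J$ by the ordered pairs $(c,d)$ of distinct symbols, and let $R$ consist of the vectors
\[
\bigl((f(c,d,d))_{(c,d)},\ (f(d,d,c))_{(c,d)}\bigr)
\]
as $f$ ranges over the ternary polymorphisms. Put $a=b=(c)_{(c,d)}$ and $a'=b'=(d)_{(c,d)}$. The three projection operations give $(a,b')$, $(a',b')$ and $(a',b)$. A polymorphism giving $(a,b)$ would satisfy \eqref{eq:maltsev}.

Choose a corner with $|I|+|J|$ minimal. Using constants, replace $R(x,y)$ by
\[
R(x,y)\wedge R(x,b')\wedge R(a',y).
\]
This is still a corner, and now
\begin{equation}
\label{eq:safe}
(x,y)\in R\ \Longrightarrow\ (x,b'),\ (a',y)\in R .
\end{equation}

Suppose $|I|\ge2$. Split $I$ into two nonempty parts and write $a=(a_1,a_2)$, $a'=(a_1',a_2')$. Hiding the second part gives a model containing $(a_1,b')$, $(a_1',b')$ and $(a_1',b)$. By minimality it contains $(a_1,b)$. Thus $(a_1,e,b)\in R$ for some $e$, and $(a_1,e,b')\in R$ by \eqref{eq:safe}. Now fix the first part to $a_1$ and hide it instead. The resulting model contains $(a_2,b')$, $(e,b')$ and $(e,b)$, but not $(a_2,b)$. This is a smaller corner, a contradiction.

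Hence $|I|=1$, and by symmetry $|J|=1$. The two inclusions follow from \eqref{eq:safe}.
\end{proof}

Fix this relation $R$. For a bipartite graph $G$ with sides $X$ and $Y$, define a model $F_G$ with one channel per vertex. Its rows are the pairs $(x,y)\in A^X\times B^Y$ such that
\[
(x_i,y_j)\in R\quad\text{whenever }ij\text{ is not an edge of }G.
\]
It has a $\Gamma$-formula of polynomial size and two useful properties.
\begin{enumerate}
\item[(P1)] For each edge $ij$, the tuple $x_i=a$, $y_j=b$ is feasible. To see this, fill the other channels with $a'$ and $b'$.
\item[(P2)] For each row, $\{i:x_i=a\}\times\{j:y_j=b\}$ is a \emph{biclique}, meaning that all its pairs are edges. This holds because $(a,b)\notin R$.
\end{enumerate}

\begin{proof}[Proof of the size bound in Theorem~\ref{thm:main}(b)]
Let $G$ be a perfect matching with $n=\lfloor q/(2h)\rfloor$ edges. Take the product of $h$ copies of $F_G$ and pad it with free channels. By (P1), each choice of one edge per copy gives a feasible $2h$-way tuple. A biclique in a matching has at most one edge, so by (P2) no row covers two of these $n^h$ tuples. Since $2h\le s$, every OCA covers them all.
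\end{proof}

Constants can be dispensed with at a bounded cost in strength.

\begin{corollary}[Arbitrary languages]
\label{cor:noconst}
Let $\Gamma$ be any language and fix $s\ge v+2$. If $\Gamma$ has a Mal'tsev polymorphism, all its models have $N_s(F)=O(\log q)$. Otherwise it has models with $N_s(F)=\Omega(q^{\lfloor(s-v)/2\rfloor})$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:upper}. For the second, add constants to $\Gamma$. This creates no polymorphisms, so the construction above applies with strength $s-v$ on $q-v$ channels. In its formula, introduce a new channel $z_c$ for each $c\in W$ and replace every constraint $u=c$ by $u=z_c$. The result is a $\Gamma$-formula. In any OCA of strength $s$ for it, the rows with $z_c=c$ for all $c$ give an OCA of strength $s-v$ for the original model.
\end{proof}

\subsection{RQ2: Cost of finding a small array}

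Let $\bc(G)$ be the least number of bicliques covering the edges of $G$. We use the following theorem of Chalermsook et al.~\cite{chhk}. Unless $\mathrm P=\mathrm{NP}$, for no $\delta>0$ does a polynomial-time algorithm find, in every $n$-vertex bipartite graph $G$, a biclique cover of size at most $n^{1-\delta}\bc(G)$.

To apply it, we must cover all feasible tuples of $F_G$ cheaply, including those not of the form (P1).

\begin{lemma}
\label{lem:biclique}
If $G$ has $q\ge s$ vertices and at least one edge, then
\[
N_s(F_G)\le s(s+1)(sv)^s\,\bc(G)^{s^2}\ln(vq)+1 .
\]
\end{lemma}

\begin{proof}
Fix a minimum biclique cover. Make the following choices uniformly at random:
\begin{itemize}
\item an integer $k\in\{0,\dots,s\}$;
\item symbols $c_1,\dots,c_k\in A$ and $d_1,\dots,d_{s-k}\in B$;
\item a biclique $X_{ef}\times Y_{ef}$ from the cover, for each pair $(e,f)$ with $(c_e,d_f)\notin R$;
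\item an independent label in $[s]$ for each vertex.
\end{itemize}
A vertex $i\in X$ with label $e\le k$ receives $c_e$ if it lies in every $X_{ef}$ chosen for that $e$. All other vertices of $X$ receive $a'$. Treat $Y$ symmetrically, with default symbol $b'$.

If $(x_i,y_j)\notin R$, then neither vertex received its default. So $(i,j)$ lies in a chosen biclique and is an edge. The row therefore belongs to $F_G$.

Now fix a feasible $s$-way tuple, and number its channels on each side. Any two of its channels on opposite sides whose symbols violate $R$ are joined by an edge, which lies in some biclique of the cover. The tuple is covered if $k$, the $s$ symbols, these at most $s^2$ bicliques and the labels of its $s$ channels are chosen to match. This has probability at least $1/P$, where $P=(s+1)v^s\bc(G)^{s^2}s^s$. Apply Lemma~\ref{lem:greedy} with $T_s\le(vq)^s$.
\end{proof}

\begin{proof}[Proof of the hardness in Theorem~\ref{thm:main}(b)]
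Suppose an algorithm achieves ratio $q^{h-\varepsilon}$. Let $G$ be a bipartite graph with $n$ vertices and at least one edge. We may assume that $n$ is large. Run the algorithm on the product $F$ of $h$ copies of $F_G$, which has $q=hn$ channels, and let it return $M$ rows.

By (P2), each row supplies $h$ bicliques of $G$. Let $D$ be any nonempty set of edges. By (P1), the $M$ products of these bicliques cover $D^h$. Some product contains at least $|D|^h/M$ elements of $D^h$, so one of its factors contains at least $|D|/M^{1/h}$ edges of $D$. Greedy selection among the $hM$ bicliques thus finds a cover of $G$ of size at most
\begin{equation}
\label{eq:cover}
2M^{1/h}\ln n+1 .
\end{equation}
Return the smaller of this cover and a cover by at most $n$ stars.

Put $\delta=\varepsilon/(2s^2+2h)$. If $\bc(G)>n^\delta$, the stars achieve ratio $n^{1-\delta}$. Suppose instead that $\bc(G)\le n^\delta$. We have $F=F_{G'}$, where $G'$ consists of $h$ copies of $G$ and all edges between opposite sides of different copies. Since $\bc(G')\le h\,\bc(G)+h$, Lemma~\ref{lem:biclique} gives
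\[
M\le n^{h-\varepsilon+\delta s^2+o(1)}\le n^{h(1-2\delta)+o(1)}.
\]
Then \eqref{eq:cover} is at most $n^{1-\delta}$ for large $n$. The ratio is at most $n^{1-\delta}$ in both cases, so $\mathrm P=\mathrm{NP}$.
\end{proof}

\subsection{RQ3: Dependence on the alphabet}

Mal'tsev constraints on $v$ symbols can simulate free channels on $2^{v-1}$ symbols.

\begin{theorem}[The base is optimal]
\label{thm:sharp}
For every $v\ge2$ there is a language on $v$ symbols, with constants and a Mal'tsev polymorphism, that has for all $k\ge s$ a model $F$ on $q=kV$ channels with
\[
N_s(F)\ge\CAN(s,k,V)\ge V^s .
\]
For fixed $v$ and $s\ge2$, these models satisfy $N_s(F)\ge(\frac12-o(1))V^{s-1}\log_2q$.
\end{theorem}

\begin{proof}
Let $W=\{0,\dots,v-1\}$ and $D=\{0,1\}^{v-1}$. For $c,u\in D$, let $\phi_c(u)\in W$ be the length of their longest common prefix. Put $\phi(u)=(\phi_c(u))_{c\in D}$ and $K=\{\phi(u):u\in D\}$. The language consists of $K$ and the constants.

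Define $m$ on $W$ as follows. If two arguments are equal, return the remaining one. Otherwise return the least. This is a symmetric Mal'tsev operation. To see that it preserves $K$, apply it to $\phi(u_1),\phi(u_2),\phi(u_3)$. If two of the words coincide, the result is the image of the third.

Otherwise let $\ell$ be the length of the longest prefix common to all three. By symmetry, assume that $u_2$ and $u_3$ agree in position $\ell+1$, where $u_1$ differs. For each $c$ there are three cases.
\begin{itemize}
\item If $c$ leaves the common prefix, the three values $\phi_c(u_i)$ are equal.
\item If $c$ follows $u_1$ through position $\ell+1$, then $\phi_c(u_2)=\phi_c(u_3)=\ell$.
\item If $c$ follows $u_2$ through position $\ell+1$, then $\phi_c(u_1)=\ell$ is smaller than both other values.
\end{itemize}
In each case $m$ returns $\phi_c(u_1)$. The result is thus $\phi(u_1)\in K$.

Take $F=K^k$. Its rows encode arbitrary sequences $(u_1,\dots,u_k)\in D^k$, and channel $c$ of block $i$ shows $v-1$ exactly when $u_i=c$. An OCA for $F$ therefore decodes to an unconstrained covering array of strength $s$ with $k$ columns over $D$.

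Finally, grouping the rows of that array by their entries in $s-2$ columns gives
\[
\CAN(s,k,V)\ge V^{s-2}\,\CAN(2,k-s+2,V).
\]
Apply \eqref{eq:gkv}.
\end{proof}

These models contain $V^s$ feasible tuples of which no row covers two. The probability $V^{-s}$ guaranteed by Theorem~\ref{thm:upper} is therefore exactly the best possible, for every $s$ and $v$.

\subsection{RQ4: Dependence on the strength}

\begin{theorem}[Binary classification]
\label{thm:boolean}
Let $\Gamma$ be a language on $\{0,1\}$ with constants, and fix $s\ge2$. The maximum of $N_s(F)$ over its models on $q$ channels is
\begin{enumerate}
\item[(i)] $\Theta(\log q)$ if $\Gamma$ has a Mal'tsev polymorphism;
\item[(ii)] $\Theta(q^{h})$ if it has none, but both $\min$ and $\max$ are polymorphisms;
\item[(iii)] $\Theta(q^s)$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\{0,1\}^q$ is a model, Theorem~\ref{thm:main} gives (i) and the lower bound in (ii).

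For the upper bound in (ii), consider each $S\subseteq[q]$ with $|S|\le h$. Take the least row that is $1$ throughout $S$, if any row is, and the greatest row that is $0$ throughout $S$, if any row is. These exist by closure under $\min$ and $\max$, and there are $O(q^h)$ of them. A feasible $s$-way tuple has at most $h$ ones or at most $h$ zeros. In the first case, the least row having its ones lies below a row that covers the tuple, and so also has its zeros. The second case is dual.

In (iii), one row per tuple gives $O(q^s)$. Suppose $\mathrm{NAND}=\{00,01,10\}$ is a model. Form $s$ groups of $\lfloor q/s\rfloor$ channels and impose NAND on all pairs within each group. Choosing one channel per group to be $1$ gives $\lfloor q/s\rfloor^s$ feasible tuples, no two covered by the same row. The dual argument applies if $\mathrm{OR}=\{01,10,11\}$ is a model.

It remains to rule out that neither is a model. The relation of Lemma~\ref{lem:corner} has exactly three elements, so it would be $\le$ or $\ge$. All polymorphisms would then be monotone. Consider the model
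\[
\{(f(0,0,1),f(0,1,0)): f\text{ a ternary polymorphism}\}.
\]
The projections show that it contains NAND. It is not NAND, so some $f$ has $f(0,0,1)=f(0,1,0)=1$. Monotonicity gives $f(1,1,0)=1$, and hence $f(x,x,y)=\max(x,y)$. Dually, $\min$ is a polymorphism. This contradicts the hypothesis of (iii).
\end{proof}

Parity constraints, implications and mutual exclusions give the three cases, respectively. In particular, implications show that the exponent in the size bound of Theorem~\ref{thm:main}(b) cannot be raised.

\section{Threats to Validity}
\label{sec:threats}

\paragraph{Construct validity}
The dichotomy concerns languages. An individual feasible set may have a small OCA without being a Mal'tsev set. Hidden variables affect the exponent that we prove, but not the boundary. The matching construction uses $O(n^2)$ variables in all, and declaring them all to be channels still gives a lower bound of $\Omega(q^{h/2})$.

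\paragraph{External validity}
Algorithm~\ref{alg:oca} needs a formula for the feasible set. We make no claim that the feasible sets sampled in~\cite{rihani} are Mal'tsev sets, and we do not address the search for inputs that realise the rows.

\paragraph{Conclusion validity}
The condition $s\ge2$ is necessary: under implications, the least and greatest rows already form an OCA of strength one. Theorems~\ref{thm:upper} and~\ref{thm:sharp} leave a factor $O(sV)$ in the worst-case coefficient of $\log q$. We do not improve the known constants for unconstrained arrays.

\section{Conclusion}
\label{sec:conclusion}

The logarithmic bound for output covering arrays extends from unconstrained outputs to exactly the Mal'tsev languages. For languages with constants and $s\ge2$, no worst-case growth rate lies between $\log q$ and $q^{\lfloor s/2\rfloor}$. Unless $\mathrm P=\mathrm{NP}$, the same condition decides whether arrays within a constant factor of the optimum can be built efficiently.

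\paragraph{Future work}
It remains to determine which polynomial growth rates occur on three or more symbols, to classify strength one, and to find the exact coefficient of $\log q$ in the Mal'tsev case.

\end{document}
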